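\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ul}{\underline}

\title[A class of non-convex lockdown problems]{Uniqueness and regularity for a class of non-convex lockdown problems: a verification argument with a variable clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
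We study discounted SIR planning problems with a smooth lockdown cost that is strongly convex in the contact rate. The health cost and the mortality rate satisfy convexity conditions that allow for affine hospital congestion. Suppose that the lockdown cost is proportional to the number of susceptibles or, more generally, satisfies a joint convexity condition. We prove that, for every reproduction number and every positive discount rate, Pontryagin's conditions have exactly one solution from each state with susceptibles and infected. This solution is the global optimum, the value function is locally $C^{1,1}$, and the optimal policy is a locally Lipschitz feedback. In the model of Alvarez, Argente and Lippi, where the infected also lose output in lockdown, the same conclusions hold outside a strip along the edge with no susceptibles. Its width is a large explicit constant times the ratio of output to the cost of a death. This order cannot be improved in general.
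\end{abstract}

\maketitle

\noindent AMS 2020: 49K15, 49L20, 49N60, 92D30.

\tableofcontents

\section{Introduction}

Planning problems built on the SIR model have become a standard way to weigh the cost of an epidemic against the cost of containing it. They are usually solved by computing a solution of the first-order conditions or of the Hamilton-Jacobi-Bellman (HJB) equation. New infections are proportional to the product of susceptibles and infected, so these problems are not convex. One therefore does not know in advance whether a computed path is optimal, whether it is the only optimal path, or whether the policy depends continuously on the state. The concern is real: Caulkins et al.~\cite{Caulkins} find numerically, in a related model, very different lockdowns that are equally good.

Calvia, Gozzi, Lippi and Zanco~\cite{CGLZ} applied Dynamic Programming to the model of Alvarez, Argente and Lippi~\cite{AAL}. They characterized the value function as a viscosity solution and derived optimality conditions in terms of its semidifferentials. They left open where the value function is differentiable, whether an optimal strategy exists and is unique, whether it has feedback form, and how to compute it reliably.

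This paper shows that, for a broad class of costs, the non-convexity is harmless. The class includes costs borne by the susceptibles only, and in particular the model of~\cite{AAL,CGLZ} when the infected are too ill to work. For this class we prove uniqueness, smoothness and sufficiency of the first-order conditions, with no smallness condition on any parameter. The original model, in which the infected do work, can have singularities. We show where they may lie.

For the original model our answer is partial. The strip to which we confine the singularities is thin only when a death is very costly. At the calibrations of~\cite{AAL} it covers the whole state space. At those values we obtain uniqueness only among policies that impose the maximal lockdown whenever prevalence is high.

\subsection{Technical issues and selected related contributions}

The sufficiency theorems of Mangasarian~\cite{Mangasarian} and of Leitmann and Stalford~\cite{LS} compare an extremal with a competitor at equal times, using a test function that is affine in the state. Krotov~\cite{Krotov} allows general test functions. Goenka, Liu and Nguyen~\cite{GLN} adapted the Leitmann-Stalford condition to growth models with SIR dynamics, for objectives with convexity properties that the lockdown cost lacks (see the discussion in~\cite{CGLZ}).

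Other results avoid the difficulty in different ways. Some problems with linear costs, or with a pure final-size objective, can be solved explicitly~\cite{BDPV,MSW}. Kruse and Strack~\cite{KS} give conditions under which every optimal policy is single-peaked. Gonzalez-Eiras and Niepelt~\cite{GEN} reduce the epidemic to a single state variable. Federico, Ferrari and Torrente~\cite{FFT} prove semiconcavity and a non-smooth verification theorem for a vaccination problem. Planning problems in which the cost of distancing falls on those not yet known to have been infected are solved numerically in~\cite{EHT,PT}. We know of no earlier theorem giving both global sufficiency and differentiability of the value function for a discounted SIR problem with general convex costs.

Our argument belongs to the Mangasarian-Krotov tradition, with the difference that the comparison is not made at equal times. We use test functions that are affine in $\log i$ and in $s+i$, where $s$ and $i$ are the masses of susceptibles and infected. Let $A$ be the shadow price of $\log i$, and let $\xi$ be the ratio of the competitor's prevalence to that of the extremal. With constant mortality, comparison at equal times leaves the error
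\[
-A'\,(\xi-1-\log\xi),
\]
which has the right sign when $A$ decreases. Comparison at equal values of $s+i$ leaves instead
\[
A'\,(\xi\log\xi-\xi+1),
\]
which has the right sign when $A$ increases. Taking a monotone compartment as the independent variable is a classical device (see, e.g.,~\cite{MSW}). The new step is to pass from one comparison to the other, as often as $A'$ changes sign. We can do so whenever the competitor's path lies below that of the extremal. Since the state space is planar, this one-sided result is enough for uniqueness.

The passage from uniqueness to differentiability, and from convexity to $C^{1,1}$ regularity, follows standard ideas on semiconcave functions~\cite{CS}.

\subsection{Overview of the main results}

All results require Assumption~\ref{as:main}. It covers constant and increasing affine mortality rates, but not every Lipschitz rate admitted in~\cite{CGLZ}. Write $\beta$ for the transmission rate, $\rho>0$ for the discount rate and $u$ for the relative contact rate.
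\begin{itemize}
\item Suppose that the lockdown cost is convex as a function of $(s,i,us)$. Then from every state with $s,i>0$ there is exactly one Pontryagin extremal, and it is the unique optimal control. The value function is a locally $C^{1,1}$ solution of the HJB equation, and it is strictly convex in $\log i$ on each line $s+i=\mathrm{const}$. The optimal policy is a locally Lipschitz feedback (Theorems~\ref{th:reg} and~\ref{th:suff}).
\item In the model of~\cite{AAL,CGLZ}, the same uniqueness, sufficiency and regularity hold on $\{s>Kw/c,\ i>0\}$. Here $w$ is output per head, $c$ is the cost of a death, and $K$ is explicit and independent of both. With constant mortality, a basic reproduction number above one, small $\rho$ and large $c$, there are singular points with $s$ of order $1/c$ (Proposition~\ref{pr:sharp}).
\item In that model, for all parameter values and from every state with $s,i>0$, at most one optimal policy imposes the maximal lockdown whenever $i/s>\frac15\sqrt{\rho/\beta}$ (Theorem~\ref{th:unique}).
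\end{itemize}

Section~\ref{sec:model} sets up the problem and collects the facts about extremals that we need. Section~\ref{sec:clock} contains the verification argument. Section~\ref{sec:HJB} derives its consequences for the HJB equation and for the optimality conditions. Section~\ref{sec:concl} concludes.

\section{The optimal control problem}\label{sec:model}

The state space is $\cT=\{(s,i): s>0,\ i>0,\ s+i\le1\}$. The planner locks down a fraction $L\in[0,\bar L]$ of the population, where $0<\bar L\le 1$, with effectiveness $\theta\in(0,1)$. We take as control the relative contact rate
\[
u=(1-\theta L)^2\in U:=[\ul u,1],\qquad \ul u=(1-\theta\bar L)^2 .
\]
The infected recover at rate $\gamma>0$ and die at rate $\varphi(i)$. Put $\Gamma(i)=\gamma+\varphi(i)$ and $G(i)=i\,\Gamma(i)$. Given $\beta>0$, a measurable control $u\colon[0,\infty)\to U$ and $x=(s,i)\in\cT$, the state $X=(S,I)$ solves
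\begin{equation}\label{eq:state}
S'=-\beta uSI,\qquad I'=\beta uSI-G(I),\qquad X_0=x .
\end{equation}
We write this as $X'=F(X,u)$. The running cost is $f(x,u)=k(s,i,u)+h(i)$, the sum of a lockdown cost and a health cost. For $\rho>0$ we set
\[
J(u,x)=\int_0^\infty e^{-\rho t}f(X_t,u_t)\dd t,\qquad V(x)=\inf_u J(u,x).
\]
Controls that agree almost everywhere are identified.

\begin{assumption}\label{as:main}
The following hold throughout.
\begin{enumerate}
\item[(i)] $\varphi\in C^2([0,1])$ is nondecreasing and concave, $0\le\varphi\le\gamma$, and $G$ is convex.
\item[(ii)] $h\in C^2([0,1])$, $h(0)=0$, $h'(0)>0$, and $h'/G'$ is nondecreasing.
\item[(iii)] $k\in C^2([0,1]^2\times U)$, $k\ge0$, $k(\cdot,\cdot,1)=0$, $k_i\le k_s$, and $k_{uu}>0$ when $s>0$.
\item[(iv)] One of the following holds:
\begin{itemize}
\item[(C)] $(s,i,z)\mapsto k(s,i,z/s)$ is convex on $\{(s,i)\in\cT,\ \ul us\le z\le s\}$;
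\item[(L)] $k=a(s+\alpha i)(1-\sqrt u)$, with $a>0$ and $0<\alpha\le1$.
\end{itemize}
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:examples}
Conditions (i) and (ii) hold if $\varphi$ is affine and nondecreasing, $0<\varphi\le\gamma$, and $h(i)=c\,i\varphi(i)$ with $c>0$. They also hold for constant $\varphi\in[0,\gamma]$ and any convex $C^2$ function $h$ with $h(0)=0<h'(0)$.

Conditions (iii) and (C) hold for $k=s\,g(u)$ whenever $g\in C^2$, $g''>0$ and $g\ge0=g(1)$, because $s\,g(z/s)$ is convex in $(s,z)$. They also hold for $k=\psi(s\,g(u))$ with $\psi\in C^2$ convex, $\psi(0)=0$ and $\psi'>0$.

The problem of~\cite{AAL,CGLZ} has $k=w(s+i)L$. This is case (L) with $a=w/\theta$ and $\alpha=1$. There $h=c\,i\varphi(i)$, $c=w/r+\chi$ and $\rho=r+\nu$, where $r$ is the interest rate, $\nu$ is the arrival rate of a vaccine, and $\chi$ is the additional cost of a death. In general, $\alpha$ is the relative productivity of the infected. The limit case $\alpha=0$ satisfies (C).
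\end{remark}

\begin{definition}\label{def:prudent}
In case (L), put
\begin{equation}\label{eq:const}
\varepsilon=\frac15\sqrt{\frac{\rho}{\alpha\beta}},\qquad
\ul s=\frac{a(\alpha+\varepsilon^{-1})(\rho+2\gamma)(\rho+3\beta)}{2\beta\rho\sqrt{\ul u}\;h'(0)} .
\end{equation}
In case (C), put $\varepsilon=+\infty$ and $\ul s=0$. A pair $(x,u)\in\cT\times U$ is \emph{prudent} if $i\le\varepsilon s$ or $u=\ul u$. A control is prudent from $x$ if $(X_t,u_t)$ is prudent for almost every $t$. Finally,
\[
\cD=\{(s,i)\in\cT:\ s\,e^{-\beta(s+i)/\gamma}>\ul s\}.
\]
\end{definition}

In case (C) every control is prudent and $\cD=\cT$. In the model of~\cite{AAL,CGLZ}, $\cD$ contains all points of $\cT$ with $s>Kw/c$, where
\begin{equation}\label{eq:K}
K=e^{\beta/\gamma}\,\frac{(1+5\sqrt{\beta/\rho})(\rho+2\gamma)(\rho+3\beta)}{2\theta(1-\theta\bar L)\beta\rho\,\varphi(0)} .
\end{equation}

\subsection{Preliminary results}

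Put $N=S+I$. Since $N'=-G(I)<0$, the set $\cT$ is forward invariant and $\int_0^\infty I\dd t\le1/\gamma$. As $I$ is Lipschitz, $I_t\to0$. Moreover, $Se^{-\beta N/\gamma}$ is nondecreasing. Hence $S$ is bounded away from zero on each trajectory, $\cD$ is forward invariant, and $S>\ul s$ on trajectories that start in $\cD$.

\begin{lemma}\label{le:sens}
As a function of $(\log s,\log i)$, $J(u,\cdot)$ is of class $C^1$. Its gradient is bounded and Lipschitz, uniformly in $u$. In particular, $V$ is locally Lipschitz on $\cT$.
\end{lemma}

\begin{proof}
In logarithmic coordinates the state space is convex, and the Jacobian of~\eqref{eq:state} is
\[
\begin{pmatrix}0&-\beta uI\\ \beta uS&-I\varphi'(I)\end{pmatrix}.
\]
For the norm $|z_1|+\frac{\rho}{4\beta}|z_2|$, this matrix has operator norm at most $\rho/4+CI$. Since $\int I\le1/\gamma$, the fundamental matrix satisfies $\|\Phi(t,t')\|\le Ce^{\rho(t-t')/4}$, uniformly in the control and the initial state. So the state at time $t$ is $Ce^{\rho t/4}$-Lipschitz in the initial state. By variation of constants, $\Phi(t,0)$ is $Ce^{\rho t/2}$-Lipschitz in it. In these coordinates $f$ has bounded first and second derivatives. The gradient of $J$ is therefore $\int_0^\infty e^{-\rho t}Df\,\Phi(t,0)\dd t$, and the bounds follow.
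\end{proof}

For any control, define the cost-to-go $J_t=J(u_{t+\cdot},X_t)$ and the costate $(p_t,q_t)=D_xJ(u_{t+\cdot},X_t)$. Put
\[
\Delta=q-p,\qquad P=I\Delta .
\]
By Lemma~\ref{le:sens}, the functions $p$, $Iq$ and $P$ are bounded. The integral formula for the gradient gives the adjoint equations
\begin{equation}\label{eq:adj}
p'=\rho p-k_s-\beta uP,\qquad q'=\rho q-k_i-h'(I)-\beta uS\Delta+qG'(I).
\end{equation}
Consequently,
\begin{equation}\label{eq:P}
P'=\rho P-I\big[h'(I)-pG'(I)-(k_s-k_i)-(\beta u+\varphi'(I))P\big].
\end{equation}

The current value Hamiltonian is
\[
H_{\rm CV}(x,p,q,u)=f(x,u)+(p,q)\cdot F(x,u)=k+\beta usP+h(i)-qG(i),\qquad P=i(q-p).
\]
We write $H=\min_{u\in U}H_{\rm CV}$. By Assumption~\ref{as:main}(iii), the minimizer $\hat u(x,P)$ is unique. It is locally Lipschitz on $\{s>0,\ i\ge 0\}\times\mathbb R$, and it equals $1$ when $P\le0$.

A control is an \emph{extremal} if $u_t=\hat u(X_t,P_t)$ almost everywhere. We always use its continuous representative. Along an extremal, $(X,p,q)$ is a $C^1$ solution of an autonomous system with locally Lipschitz right-hand side, which we call the \emph{Hamiltonian system}.

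\begin{lemma}\label{le:pmp}
\begin{enumerate}
\item[(i)] From every $x\in\cT$ there is an optimal control, and every optimal control is an extremal.
\item[(ii)] Along every extremal, $\rho J_t=H(X_t,p_t,q_t)$.
\item[(iii)] Let $x_n\to x\in\cT$. Let $u^n$ be controls from $x_n$ such that $u^n-\hat u(X^n,P^n)\to0$ in $L^1_{\rm loc}$. Then a subsequence converges in $L^1_{\rm loc}$ to an extremal $u$ from $x$. Along it, $J(u^n,x_n)\to J(u,x)$ and $D_xJ(u^n,x_n)\to D_xJ(u,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a weak-$*$ convergent minimizing sequence. The dynamics are affine in $u$, so the trajectories converge locally uniformly. The cost is bounded and convex in $u$, so the limit is optimal. Now replace an optimal control by a constant on $[t-t',t]$, where $t$ is a Lebesgue point, and let $t'\to0$. By Lemma~\ref{le:sens}, this yields the minimum condition at $t$.

(ii) This is Michel's condition~\cite{Michel}. The function $H_t=H(X_t,p_t,q_t)$ is bounded. By the envelope theorem and~\eqref{eq:adj}, it satisfies $H_t'=\rho\,(p,q)\cdot X'=\rho(H_t-f)$. The only bounded solution of this equation is $\rho J_t$.

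(iii) On bounded time intervals, $X^n$ and $P^n$ are bounded and equi-Lipschitz. Along a subsequence they converge locally uniformly to some $X$ and $P$. Then $u^n\to u:=\hat u(X,P)$ in $L^1_{\rm loc}$. By the bounds in the proof of Lemma~\ref{le:sens}, we can pass to the limit in the integral formulas for the cost and the costate. In particular, $P$ is the function associated with $u$.
\end{proof}

The next lemma says that an infected person is always more costly at the margin than a susceptible one.

\begin{lemma}\label{le:pos}
Along every extremal, $P>0$. Every extremal that starts in $\cD$ is prudent.
\end{lemma}

\begin{proof}
Put $\eta=IG'(I)/G(I)$. Assumption~\ref{as:main} gives $1\le\eta\le2$ and $hG'/G\le h'$. By Lemma~\ref{le:pmp}(ii), $qG=k+h+\beta uSI\Delta-\rho J_t$. Substituting this into~\eqref{eq:adj}, we get
\begin{equation}\label{eq:Delta}
\Delta'\le\big[\rho+\beta u(I+(\eta-1)S)\big]\Delta+(k_s-k_i)+\frac{\eta k}{I}-\frac{\rho J_t}{I}.
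\end{equation}
If $\Delta\le0$, then $u=1$, so $k=k_s=k_i=0$ and $\Delta'<0$. Hence, if $\Delta\le0$ at some time, then $P<0$ at all later times. At those times $p'=\rho p-\beta P$, and the boundedness of $p$ forces $p<0$. Then~\eqref{eq:P} gives $P'\le\rho P$, so $P\to-\infty$. This is impossible, and thus $P>0$.

The second claim needs a proof only in case (L). Comparing $u$ with $1$ in the minimum condition gives $k\le\beta SI\Delta$. Hence $k_s-k_i\le k/S\le\beta I\Delta$. Also $h(i)\ge h'(0)i$ and $I'\ge-2\gamma I$, so $J_t\ge h'(0)I_t/(\rho+2\gamma)$. Thus~\eqref{eq:Delta} yields
\[
\Delta'\le(\rho+3\beta)(\Delta-\ul\Delta),\qquad \ul\Delta:=\frac{\rho h'(0)}{(\rho+2\gamma)(\rho+3\beta)} .
\]
As $\Delta$ never vanishes, $\Delta\ge\ul\Delta$ at all times.

Suppose that $u_t>\ul u$. The minimum condition then gives $2\beta SP\sqrt{u_t}\le a(S+\alpha I)$. If also $I>\varepsilon S$, we obtain
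\[
\ul\Delta\le\frac{a}{2\beta\sqrt{\ul u}}\Big(\frac1I+\frac\alpha S\Big)<\frac{a(\varepsilon^{-1}+\alpha)}{2\beta\sqrt{\ul u}\,S},
\]
that is, $S<\ul s$. This does not happen on a trajectory that starts in $\cD$.
\end{proof}

\section{A verification argument with a variable clock}\label{sec:clock}

\subsection{Test functions}

Fix a prudent extremal $u^*$, with state $X^*=(S^*,I^*)$, cost-to-go $J^*$ and costate $(p,q)$. We denote its time variable by $\tau$. By continuity, $(X^*_\tau,u^*_\tau)$ is prudent for every $\tau$. Put
\[
b=0\ \text{ in case (C)},\qquad b=\frac{a\alpha}{2\beta}\ \text{ in case (L)},
\]
and
\[
A=P+b\,\frac{I^*}{S^*}>0,\qquad M=p-\frac b{S^*}.
\]
The functions $A$ and $M$ are bounded and of class $C^1$. For $x=(s,i)\in\cT$ we write
\[
\xi=\frac{i}{I^*_\tau},\qquad \zeta=\frac{s}{S^*_\tau},\qquad \delta=s+i-N^*_\tau ,
\]
and we define
\[
\ell_\tau(x)=J^*_\tau+A_\tau\log\xi+b\log\zeta+M_\tau\,\delta .
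\]
Then $\ell_\tau(X^*_\tau)=J^*_\tau$ and $D\ell_\tau(X^*_\tau)=(p_\tau,q_\tau)$. By Lemma~\ref{le:pmp}(ii), $(J^*)'=(p,q)\cdot(X^*)'$. Therefore
\begin{equation}\label{eq:dtau}
\partial_\tau\ell_\tau(x)=A'_\tau\log\xi+M'_\tau\,\delta .
\end{equation}
The residual of $\ell_\tau$ in the HJB equation is
\[
\cR_\tau(x,u)=f(x,u)+D\ell_\tau(x)\cdot F(x,u)-\rho\ell_\tau(x).
\]

A \emph{clock} is a nondecreasing $1$-Lipschitz map $\tau(\cdot)\colon[0,\infty)\to[0,\infty)$. For any clock and any control $u$ from $x$, the function $\ell_{\tau(t)}(X_t)$ grows at most linearly in $t$. Differentiating $e^{-\rho t}\ell_{\tau(t)}(X_t)$ and integrating, we obtain
\begin{equation}\label{eq:ident}
J(u,x)-\ell_{\tau(0)}(x)=\int_0^\infty e^{-\rho t}\Big[\cR_{\tau(t)}(X_t,u_t)+\tau'(t)\big(A'_{\tau(t)}\log\xi+M'_{\tau(t)}\,\delta\big)\Big]\dd t .
\end{equation}
Here $\xi$ and $\delta$ are evaluated at $(\tau(t),X_t)$.

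To estimate $\cR$ we need some more notation. For a function $\psi$ of $i$, let $\cE_\psi=\psi(i)-\psi(I^*)-\psi'(I^*)(i-I^*)$. Put also
\[
B(\xi)=\xi-1-\log\xi\ge0,\qquad \lambda=\frac{h'(I^*)}{G'(I^*)}-M,\qquad \Lambda=\frac{G(i)-G(I^*)}{I^*G'(I^*)} .
\]

\begin{lemma}\label{le:key}
For every $\tau\ge0$ and every prudent pair $(x,u)$,
\begin{align}
\cR_\tau(x,u)&\ge-A'(\xi-1)-M'\delta+\lambda\cE_G+\tfrac\rho3AB(\xi)\label{eq:key1}\\
&\ge-A'\Lambda-M'\delta+\tfrac\rho3AB(\xi).\label{eq:key2}
\end{align}
Moreover,
\begin{equation}\label{eq:sandwich}
\log\xi\le\Lambda\le\frac{G(i)}{G(I^*)}\log\xi .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: expansion of the residual.} Put $\Pi(x,u)=k(x,u)+\beta u(As-bi)$. Then
\begin{equation}\label{eq:R}
\cR_\tau(x,u)=\Pi(x,u)+h(i)-MG(i)-A\Gamma(i)-\rho\ell_\tau(x).
\end{equation}
By Lemma~\ref{le:pmp}(ii), $\cR_\tau(X^*,u^*)=0$. Differentiating $D\ell_\tau(X^*_\tau)=(p_\tau,q_\tau)$ in $\tau$ and using~\eqref{eq:adj}, we find
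\begin{equation}\label{eq:DR}
D_x\cR_\tau(X^*,u^*)=-(\partial_\tau D\ell_\tau)(X^*)=-\big(M',\ M'+A'/I^*\big).
\end{equation}
Hence we have the exact expansion
\begin{equation}\label{eq:exp}
\cR_\tau(x,u)=-A'(\xi-1)-M'\delta+\cE_h-M\cE_G-A\cE_\Gamma+\cE+\rho AB(\xi)+\rho bB(\zeta),
\end{equation}
where
\[
\cE=\Pi(x,u)-\Pi(X^*,u^*)-D_x\Pi(X^*,u^*)\cdot(x-X^*).
\]
Concavity of $\varphi$ gives $\cE_\Gamma\le0$. Monotonicity of $h'/G'$ gives $\cE_h-M\cE_G\ge\lambda\cE_G$. So~\eqref{eq:key1} follows once we show that
\begin{equation}\label{eq:goal}
\cE+\tfrac23\rho AB(\xi)+\rho bB(\zeta)\ge0 .
\end{equation}
Note that $\Pi(X^*,u)=k(X^*,u)+\beta uS^*P$, so $u^*$ minimizes $\Pi(X^*,\cdot)$.

\emph{Step 2: case (C).} Here $\Pi$ is a convex function of $(s,i,us)$. Apply the tangent plane inequality at $(S^*,I^*,u^*S^*)$, and write $us-u^*S^*=u^*(s-S^*)+s(u-u^*)$. This gives
\[
\cE\ge\frac{s}{S^*}\,\Pi_u(X^*,u^*)(u-u^*)\ge0 .
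\]

\emph{Step 3: case (L).} Here $\Pi$ is linear in $x$, so $\cE=\Pi(x,u)-\Pi(x,u^*)$. Put $v=\sqrt u$ and $\omega=i/s$, and define $v^*$ and $\omega^*$ in the same way. Then $\Pi(x,u)=s\,\pi(\omega,v)$, where
\[
\pi(\omega,v)=a(1+\alpha\omega)(1-v)+\big(\beta A-\tfrac12a\alpha\omega\big)v^2 .
\]
If $A<b$, then $\pi(\omega,\cdot)$ is decreasing on $[\sqrt{\ul u},1]$ for every $\omega>0$. In that case $v^*=1$ and $\cE\ge0$. Assume from now on that $A\ge b$.

We have $\pi(\omega^*,v)=a_1(1-v)+a_2v^2$, with $a_1\ge a$ and $a_2=\beta P>0$. Thus
\[
\pi(\omega^*,v)-\pi(\omega^*,v^*)=(2a_2v^*-a_1)(v-v^*)+a_2(v-v^*)^2\ge\tfrac a2(v-v^*)^2 .
\]
Indeed, the first term is nonnegative by minimality, which settles the case $2a_2\ge a_1$. If $2a_2<a_1$, then $v^*=1$ and the sum is at least $(a_1-a_2)(1-v)^2$. It follows that
\begin{equation}\label{eq:EL}
\frac{\cE}{s}\ge\frac a2(v-v^*)^2-a\alpha\Big(1+\frac{v+v^*}2\Big)(\omega-\omega^*)(v-v^*).
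\end{equation}
If $(\omega-\omega^*)(v-v^*)\le0$, then $\cE\ge0$. Otherwise, of the two pairs $(x,u)$ and $(X^*,u^*)$, the one with the larger ratio also has the larger control. That control exceeds $\ul u$, so by prudence both $\omega$ and $\omega^*$ are at most $\varepsilon$. Minimizing in~\eqref{eq:EL} over $v-v^*$, and using $v,v^*,s\le1$, we get
\[
\cE\ge-2a\alpha^2(\omega-\omega^*)^2\ge-8a\alpha^2\varepsilon^2\Big(\frac{\omega-\omega^*}{\omega+\omega^*}\Big)^2=-\frac{16}{25}\,\rho b\,\Big(\frac{\xi-\zeta}{\xi+\zeta}\Big)^2 .
\]
On the other hand,
\[
B(\xi)+B(\zeta)\ge2\log\frac{\xi+\zeta}2-\log(\xi\zeta)=-\log\Big[1-\Big(\frac{\xi-\zeta}{\xi+\zeta}\Big)^2\Big]\ge\Big(\frac{\xi-\zeta}{\xi+\zeta}\Big)^2 .
\]
Since $A\ge b$ and $16/25<2/3$, this proves~\eqref{eq:goal}.

\emph{Step 4: the remaining inequalities.} Apply $\partial_i-\partial_s$ to~\eqref{eq:R} at $(X^*,u^*)$ and compare with~\eqref{eq:DR}. We obtain
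\[
\lambda I^*G'(I^*)=-A'+\rho P+I^*\big[(k_s-k_i)+\beta u^*(A+b)+A\varphi'(I^*)\big]\ge-A' .
\]
We also have $\cE_G\ge0$ and $\Lambda=\xi-1+\cE_G/(I^*G'(I^*))$. This proves~\eqref{eq:key2} and the first inequality in~\eqref{eq:sandwich}.

Finally, the derivative of $1/G(i)$ with respect to $\log i$ is $-1/G-\varphi'/\Gamma^2$, which is increasing. So $1/G$ is convex in $\log i$. Its tangent line inequality at $I^*$ is the second inequality in~\eqref{eq:sandwich}.
\end{proof}

The following sign condition is what allows the clock to change regime.

\begin{lemma}\label{le:turn}
If $A'_\tau=0$, then $M'_\tau<0$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:ident} to the tail $u^*_{\tau+\cdot}$ from $X^*_\tau$, with the constant clock $\tau$. The left-hand side is zero. By~\eqref{eq:key2},
\[
0\ge\int_0^\infty e^{-\rho t}\Big[M'_\tau\,(N^*_\tau-N^*_{\tau+t})+\frac\rho3A_\tau B\big(I^*_{\tau+t}/I^*_\tau\big)\Big]\dd t .
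\]
The second term has a positive integral, because $I^*_{\tau+t}\to0$. Since $N^*$ is decreasing, $M'_\tau$ must be negative.
\end{proof}

\subsection{Comparison of ordered trajectories}

Since $N$ is strictly decreasing, each trajectory is a graph $i=\iota(n)$ over the variable $n=s+i\in(N_\infty,N_0]$, where $N_\infty>0$. We extend $\iota$ continuously by zero to $[0,N_\infty]$. The graph determines the trajectory, and hence the control. Given two trajectories with the same $N_0$, we say that $X$ lies \emph{below} $X^*$ if $\iota\le\iota^*$.

\begin{proposition}\label{pr:comp}
Let $u^*$ be a prudent extremal. Let $u$ be a prudent control from a point $x$ with $s+i=N^*_0$, and suppose that its trajectory lies below $X^*$. Then $J(u,x)\ge\ell_0(x)$, with equality only if $X=X^*$.
\end{proposition}

\begin{proof}
Define $\sigma(t)$ by $N^*_{\sigma(t)}=N_t$. This is possible because $X$ lies below $X^*$. For the same reason,
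\[
\sigma(0)=0,\qquad \sigma'(t)=\frac{G(I_t)}{G(I^*_{\sigma(t)})}\in(0,1].
\]
Let $O=\{\tau\ge0:A'_\tau<0\}$, a relatively open subset of $[0,\infty)$. If $\sigma(t)\notin O$, put $\tau(t)=\sigma(t)$. If $\sigma(t)$ lies in a component of $O$ with endpoints $\tau_1<\tau_2\le+\infty$, put
\[
\tau(t)=\min\{\tau_1+t-\sigma^{-1}(\tau_1),\ \tau_2\}.
\]
Thus, on each component, the clock runs at unit speed to the end and then waits for $\sigma$ to catch up. Since $\sigma'\le1$, the function $\tau(\cdot)$ is nondecreasing and $1$-Lipschitz on the time interval corresponding to each component, and it agrees with $\sigma$ at the endpoints of that interval. It is therefore a clock, with $\tau(0)=0$.

Let $Q(t)$ be the square bracket in~\eqref{eq:ident}. By~\eqref{eq:key2},
\[
Q(t)-\tfrac\rho3AB(\xi)\ \ge\ A'\,(\tau'\log\xi-\Lambda)+M'\delta\,(\tau'-1).
\]
For almost every $t$, one of the following holds.
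\begin{enumerate}
\item[(a)] $\sigma(t)\notin O$. Then $\delta=0$ and $A'\ge0$. Also $\tau'=\sigma'=G(I_t)/G(I^*_\tau)$, because two Lipschitz functions have the same derivative almost everywhere on the set where they agree. The right-hand side is nonnegative by the second inequality in~\eqref{eq:sandwich}.
\item[(b)] $\sigma(t)\in O$ and the clock is running. Then $\tau'=1$ and $A'\le0$. The right-hand side is nonnegative by the first inequality in~\eqref{eq:sandwich}.
\item[(c)] $\sigma(t)\in O$ and the clock is waiting at $\tau_2$. Then $\tau'=0$, $A'=0$ and $\delta=N^*_{\sigma(t)}-N^*_{\tau_2}>0$. The right-hand side equals $-M'\delta$, which is positive by Lemma~\ref{le:turn}.
\end{enumerate}
Hence $Q\ge\frac\rho3AB(\xi)\ge0$ almost everywhere, and $J(u,x)\ge\ell_0(x)$.

Suppose that equality holds. Then (c) occurs only on a null set, and $I_t=I^*_{\tau(t)}$ for all $t$. In both (a) and (b) we then have $\tau'=1$. So $\tau(t)=t$ and $I=I^*$. As $N_0=N^*_0$ and $N'=-G(I)$, we conclude that $X=X^*$.
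\end{proof}

\begin{theorem}\label{th:unique}
From every $x\in\cT$ there is at most one prudent optimal control. From every $x\in\cD$ there is exactly one optimal control.
\end{theorem}

\begin{proof}
Suppose that $u$ and $u^*$ are distinct prudent optimal controls from $x$. After exchanging them if necessary, there is an interval $(n_1,n_2)$ on which $\iota<\iota^*$ and at whose endpoints $\iota=\iota^*$. We have $\iota^*(n_2)>0$, since otherwise $\iota^*$ would vanish on $[0,n_2]$. So both trajectories pass through the same point $\bar x$ at level $n_2$. Tails of optimal controls are optimal, so we may restart both controls at $\bar x$.

If $\iota(n_1)>0$, the trajectories meet again at level $n_1$. In that case we modify $u$ so that it follows the tail of $u^*$ from this meeting point on. The modified control is still optimal and prudent. If $\iota(n_1)=0$, we leave $u$ unchanged.

In either case we have a prudent optimal control from $\bar x$ whose trajectory lies below $X^*$ and differs from it. Proposition~\ref{pr:comp} gives $V(\bar x)>\ell_0(\bar x)=V(\bar x)$, a contradiction.

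The second claim now follows from Lemmas~\ref{le:pmp}(i) and~\ref{le:pos}.
\end{proof}

\section{The Hamilton-Jacobi-Bellman equation}\label{sec:HJB}

The HJB equation of our problem is
\begin{equation}\label{eq:HJB}
\rho V=\min_{u\in U}\big\{k(s,i,u)+\beta usi\,(V_i-V_s)\big\}+h(i)-G(i)V_i .
\end{equation}
On the edge $s+i=1$, derivatives are taken relative to $\cT$.

\subsection{The value function is a classical solution}

We first record the usual link between uniqueness and differentiability.

\begin{lemma}\label{le:diff}
If $u$ is the only optimal control from $x\in\cT$, then $V$ is differentiable at $x$ and $DV(x)=D_xJ(u,x)$. Conversely, if $V$ is differentiable at an interior point, then the optimal control from that point is unique.
\end{lemma}

\begin{proof}
If $u$ is optimal from $x$, Lemma~\ref{le:sens} gives
\begin{equation}\label{eq:semi}
V(x')\le J(u,x')\le V(x)+D_xJ(u,x)\cdot(x'-x)+C|x'-x|^2 ,
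\end{equation}
with $C$ locally uniform in $x$ and $x'$.

Suppose that $u$ is unique. Let $x_n\to x$, and let $u^n$ be optimal from $x_n$. By Lemma~\ref{le:pmp}(iii) and the continuity of $V$, every limit point of $(u^n)$ is optimal from $x$. Hence
\begin{equation}\label{eq:cont}
D_xJ(u^n,x_n)\to D_xJ(u,x).
\end{equation}
Using~\eqref{eq:semi} at both $x$ and $x_n$, we obtain differentiability at $x$.

Conversely, at an interior point of differentiability,~\eqref{eq:semi} shows that all optimal controls have initial costate $DV(x)$. They coincide, by uniqueness for the Hamiltonian system.
\end{proof}

\begin{theorem}\label{th:reg}
The following hold on $\cD$, which is all of $\cT$ in case \textup{(C)}.
\begin{enumerate}
\item[(i)] $V$ is differentiable with locally Lipschitz gradient, and it satisfies~\eqref{eq:HJB} at every point. Moreover, $V_i>V_s$.
\item[(ii)] On each line $s+i=n$, the function $V-b\log s$ is strictly convex in $\log i$.
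\item[(iii)] The feedback $\mathbf u(x)=\hat u\big(x,\,i(V_i-V_s)(x)\big)$ is locally Lipschitz. The closed-loop equation $X'=F(X,\mathbf u(X))$ has a unique solution from each $x\in\cD$, and this solution is the optimal trajectory.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:unique}, Lemma~\ref{le:diff} and~\eqref{eq:cont}, $V\in C^1(\cD)$. Along optimal trajectories the costate equals $DV(X_t)$, because their tails are optimal. Lemma~\ref{le:pmp}(ii) gives~\eqref{eq:HJB}, and Lemma~\ref{le:pos} gives $V_i>V_s$.

We prove (ii) next. The line $s+i=n$ meets $\cD$ in an interval, possibly empty. On it, put
\[
W(y)=V(n-e^y,e^y)-b\log(n-e^y).
\]
Take $y<y^*$. If the optimal trajectories from the two corresponding points ever meet, they coincide afterwards, by Theorem~\ref{th:unique}. So the first lies below the second. For the second one, $A_0=W'(y^*)$. Proposition~\ref{pr:comp} therefore gives
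\[
W(y)>W(y^*)+W'(y^*)(y-y^*)\qquad\text{for all } y<y^* .
\]
This says that, for each $y$, the slope $(W(y^*)-W(y))/(y^*-y)$ has a positive derivative in $y^*>y$. Hence $W$ is strictly convex.

By~\eqref{eq:semi}, $W$ is also locally semiconcave, locally uniformly in $n$. So $W'$ is locally Lipschitz. It follows that $\mathbf P(x):=i(V_i-V_s)(x)$ is locally Lipschitz along the lines $s+i=n$, with locally uniform constants. By~\eqref{eq:P}, $\mathbf P$ is also Lipschitz in time along optimal trajectories. These cross the lines at speed $G(I)>0$.

Given two nearby points, move the one with the larger value of $s+i$ along its optimal trajectory to the line of the other, and then along that line. This shows that $\mathbf P$ is locally Lipschitz on $\cD$. Solving~\eqref{eq:HJB} for its last term shows that $V_i$ is locally Lipschitz, and so is $V_s=V_i-\mathbf P/i$. This completes (i).

Finally, $\mathbf u$ is locally Lipschitz because $\hat u$ and $\mathbf P$ are. The optimal trajectory solves the closed-loop equation, so it is the only solution. This proves (iii).
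\end{proof}

\begin{remark}
Suppose that $k=s\,g(u)$. Then $\hat u$ is a nonincreasing function of $P$ alone, and $\mathbf P=W'$ increases with $i$ on each line $s+i=n$. So, for a given size of the non-immune living population, the optimal lockdown is nondecreasing in prevalence. For $g(u)=\frac w\theta(1-\sqrt u)$, it is the projection onto $[0,\bar L]$ of
\[
\frac1\theta-\frac{w}{2\beta\theta^2\,i\,(V_i-V_s)} .
\]
In the model of~\cite{CGLZ}, Theorem~\ref{th:reg} justifies on $\cD$ the threshold description of optimal policies that is given there under the hypothesis of differentiability. It also shows that the case $V_i\le V_s$ in that description does not occur on $\cD$.
\end{remark}

\subsection{Optimality conditions}

Proposition~\ref{pr:comp} compares an extremal only with trajectories below it. The regularity just proved lets us remove this restriction.

\begin{theorem}\label{th:suff}
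From every $x\in\cD$ there is exactly one extremal, and it is the optimal control. In case \textup{(C)}, this holds for every $x\in\cT$.
\end{theorem}

\begin{proof}
Let $u^*$ be an extremal from $x\in\cD$. It is prudent by Lemma~\ref{le:pos}. By Theorem~\ref{th:unique}, it suffices to show that $u^*$ is optimal.

\emph{Step 1: some tail of $u^*$ is optimal.} The bracket in~\eqref{eq:P} is bounded, $P$ is bounded, and $I^*\to0$. Hence $P\to0$. It follows that $u^*\to1$, that $k_s,k_i\to0$, and, by~\eqref{eq:adj}, that $p\to0$. Thus
\[
P'=\rho P-I^*\big(h'(0)+o(1)\big),\qquad (\log I^*)'\to\mu:=\beta S^*_\infty-\Gamma(0).
\]
We have $\mu\le0$, because $I^*\to0$. By dominated convergence,
\[
\frac{P_\tau}{I^*_\tau}=\int_0^\infty e^{-\rho t}\,\frac{I^*_{\tau+t}}{I^*_\tau}\,\big(h'(0)+o(1)\big)\dd t\ \longrightarrow\ \frac{h'(0)}{\rho-\mu}.
\]
So $P'/P\to\mu$. The logarithmic derivative of $I^*/S^*$ has the same limit, and hence $A'/A\to\mu$. Moreover, $\lambda\to h'(0)/\Gamma(0)+b/S^*_\infty>0$.

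Choose $T$ such that $A'\le\rho A/3$ and $\lambda\ge0$ on $[T,\infty)$. Apply~\eqref{eq:ident} to the optimal control from $X^*_T$, which is prudent, with the clock $\tau(t)=T+t$. By~\eqref{eq:key1}, the bracket is at least $(\rho A/3-A')B(\xi)\ge0$. Therefore $V(X^*_T)\ge J^*_T$.

\emph{Step 2: optimality propagates backward.} Let $T_0$ be the least $T\ge0$ with $J^*_T=V(X^*_T)$. It exists by continuity. Suppose that $T_0>0$. Then $X^*_{T_0}$ is an interior point of $\cD$, and we can solve the closed-loop equation backward from it for a short time. By Theorem~\ref{th:reg}(iii), the result is an optimal trajectory through $X^*_{T_0}$.

Its costate at that point is $DV(X^*_{T_0})$. This is also the costate of $u^*$ at time $T_0$, by Lemma~\ref{le:diff}. By uniqueness for the Hamiltonian system, the two trajectories agree slightly before $T_0$. This contradicts the minimality of $T_0$, so $T_0=0$.
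\end{proof}

In particular, any numerical method that drives the first-order residual to zero converges to the global optimum.

\begin{corollary}
Let $x\in\cD$, and let $u^n$ be controls from $x$ with $u^n-\hat u(X^n,P^n)\to0$ in $L^1_{\rm loc}$. Then $u^n$ converges in $L^1_{\rm loc}$ to the optimal control, and $J(u^n,x)\to V(x)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{le:pmp}(iii), every subsequence has a further subsequence that converges to an extremal, with convergence of the costs. By Theorem~\ref{th:suff}, that extremal is the optimal control.
\end{proof}

\subsection{Singularities when the infected work}

In case (L), Theorem~\ref{th:unique} and Lemma~\ref{le:diff} restrict the singular set in two ways. It is disjoint from $\cD$. Also, from any singular point, some optimal policy stays below the maximal lockdown at a time when $I>\varepsilon S$. For example, with $\alpha=1$, $\beta=0.2$ per day and $\rho=0.7$ per year, $\varepsilon$ is about $0.02$. We now show that the strip in~\eqref{eq:K} cannot be removed, and that its order in $c$ is correct.

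\begin{proposition}\label{pr:sharp}
Consider case \textup{(L)} with constant $\varphi>0$, with $h=c\varphi i$ and with $\beta>\Gamma$. Fix $i\in(1/2,1)$. There are positive constants $K_1,K_2,\rho_0,c_0$ with the following property. For all $\rho<\rho_0$ and $c>c_0$, there is $s\in[K_1/c,K_2/c]$ such that $V$ is not differentiable at $(s,i)$.
\end{proposition}

\begin{proof}
Put $\kappa=c\varphi/(\rho+\Gamma)$ and $s=z/\kappa$. Integration by parts gives
\[
J-\kappa i=\int_0^\infty e^{-\rho t}\Big[a(S+\alpha I)(1-\sqrt u)+z\beta uI\,e^{-\beta\int_0^tuI}\Big]\dd t .
\]
Let $\rho\to0$ and $c\to\infty$, with $z$ in a compact subset of $(0,\infty)$. Since $ie^{-\Gamma t}\le I_t\le ie^{-(\Gamma-\beta s)t}$, we have $I\to ie^{-\Gamma t}$ in $L^1(0,\infty)$, uniformly in the control. Put
\[
m=\frac i\Gamma,\qquad \bar u=\int_0^\infty\Gamma e^{-\Gamma t}u_t\dd t,\qquad j_z(v)=a\alpha m(1-v)+z\big(1-e^{-\beta mv^2}\big).
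\]
Dropping the term $aS(1-\sqrt u)$ and using Jensen's inequality, we get $J-\kappa i\ge j_z(\sqrt{\bar u})+o(1)$, uniformly in $u$. Conversely, the control equal to $v^2$ up to time $\sqrt\kappa$ and to $1$ afterwards gives $J-\kappa i=j_z(v)+o(1)$. Hence, for optimal controls, every limit point $(z,v)$ of $(z,\sqrt{\bar u})$ is such that $v$ minimizes $j_z$ on $[\sqrt{\ul u},1]$.

Since $2\beta m>1$, we can fix $v_0\in(\sqrt{\ul u},1)$ with $2\beta mv_0^2>1$. Then $j_z''(v_0)<0$, so $v_0$ does not minimize $j_z$ for any $z>0$. Choose $0<z_1<z_2$ such that $j_{z_1}$ is strictly decreasing and $j_{z_2}$ is strictly increasing on $[\sqrt{\ul u},1]$.

Suppose that, along some sequence $(\rho,c)\to(0,\infty)$, the optimal control is unique for every $z\in[z_1,z_2]$. By Lemma~\ref{le:pmp}(iii), $\bar u$ is then continuous in $z$. It tends to $1$ at $z_1$ and to $\ul u$ at $z_2$. So it eventually takes the value $v_0^2$ at some $z\in[z_1,z_2]$. In the limit, $v_0$ minimizes some $j_z$, which is a contradiction.

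Thus, for all small $\rho$ and large $c$, uniqueness fails for some $z\in[z_1,z_2]$. The claim follows from Lemma~\ref{le:diff}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{as:main} with condition (C), the SIR planning problem has the main properties of a strictly convex one. It has a single extremal, a smooth value function and a Lipschitz optimal feedback, whatever the reproduction number and the discount rate. The product of susceptibles and infected in the dynamics is therefore not, by itself, a source of multiple optimal policies. In the model of~\cite{AAL,CGLZ}, with mortality as in Assumption~\ref{as:main}, multiplicity comes from the output that the infected lose in lockdown. It requires a policy that stays below the maximal lockdown while prevalence is high.

Three questions remain open:
\begin{itemize}
\item to describe the singular set of that model when the cost of a death is moderate, where the constant in~\eqref{eq:K} gives no information;
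\item to decide whether the threshold $\varepsilon$ can be chosen independently of the discount rate;
\item to find a substitute for the ordering of planar trajectories in models with latency or with several age groups.
\end{itemize}

\end{document}
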